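# RIDDLE: Viterbi Decoding of Left-to-Right Models in Sublinear Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Does a decoder need one memory cell per state? SIEVE decodes a hidden Markov model (HMM) with $K$ states in $O(K)$ words, and uses acyclicity of the transition graph to save time. We show that acyclicity can also be used to save memory, and we determine the price for max-plus computation.

Consider a *left-to-right* HMM, i.e., one that is acyclic apart from self-loops, given in topological order, and a sequence of length $T\ge2$. For every integer $\kappa$ with $\max\{2,\log T\}\le\kappa\le K^{1/4}$, our algorithm RIDDLE finds an exact Viterbi path in $O(K/\kappa)$ words. It is slower than the Viterbi algorithm by a factor of $2^{O(\Phi)}$, where

$$\Phi=\log^2\kappa+\log\kappa\cdot\sqrt{\frac{\log T}{\log\left(2+\log T/\log^2\kappa\right)}}.$$

When $T\le K^{O(1)}$, this gives polynomial time with $O(K/2^{\sqrt{\log K}})$ words. We also prove a matching lower bound for max-plus straight-line programs, a class that includes RIDDLE's score computation. For $(\log KT)^{100}\le\kappa\le\min\{K^{1/4},2^{\sqrt{\log T}}\}$, some left-to-right HMM forces a slowdown of $2^{\Omega(\Phi)}$ on every such program that computes the optimal score with $K/\kappa$ registers.

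**KEYWORDS:** Viterbi decoding, sublinear space, time–space tradeoffs, max-plus programs

## 1 INTRODUCTION

The Viterbi algorithm [17] fills a table with one entry per state and observation. Ciaperoni, Gionis, Katsamanis and Karras [5] showed that a constant number of its columns suffice. Their algorithm, SIEVE, splits the optimal path at a *median pair* of states, which leaves at most half of an acyclic graph on either side. Their variant SIEVE-Middlepath splits the path at its middle observation instead.

Both algorithms still store a whole column. This matters in forced alignment, their main application, where the model grows with the transcript. Yet the median pair suggests that a column is more than we need. A path crosses an acyclic graph only once, so during most short time intervals it stays in a small part of the graph. The difficulty is that we do not know when it moves, and its moves may cluster at many time scales.

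We therefore ask: *can median splitting decode with much less than one column of memory, and at what cost in time?* We give two results, in terms of the function $\Phi=\Phi(\kappa,T)$ above.

* **An algorithm (Theorem 1).** RIDDLE decodes a topologically ordered left-to-right HMM in $O(K/\kappa)$ words with overhead $2^{O(\Phi)}$, for $\max\{2,\log T\}\le\kappa\le K^{1/4}$. Strongly connected components of up to $\sigma$ states, such as the local silence loops reported in [5], add only $O(\sigma)$ words.
* **A matching lower bound (Theorem 2).** For max-plus programs and $(\log KT)^{100}\le\kappa\le\min\{K^{1/4},2^{\sqrt{\log T}}\}$, overhead $2^{\Omega(\Phi)}$ is necessary, even on left-to-right graphs with at most three edges out of each state.

Suppose that $K$ and $T$ are polynomially related. For max-plus programs on left-to-right HMMs, saving a large enough polylogarithmic factor of memory then costs a factor of $2^{\Theta(\sqrt{\log T\log\log T})}$ in time. Overhead $T^{o(1)}$ is attainable exactly when the saving is $2^{o(\sqrt{\log T})}$.

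Our results are asymptotic, with large constants, and we report no experiments. The lower bound does not cover algorithms that branch on scores or subtract them.

## 2 BACKGROUND AND RELATED WORK

### 2.1 HMM-based inference

An HMM has states $1,\dots,K$, initial probabilities $\pi$, transition probabilities $A$ and emission probabilities $B$. Its graph $G=(V,E)$ has an edge for each positive transition probability. We write $M=K+|E|$ and index the observations as $o_0,\dots,o_T$, with $T\ge2$. Logarithms are binary.

The *emission scores* are $e_t(s)=\log B_{s,o_t}$. A path $P$ occupies state $P(t)$ at time $t$ and has score

$$\log\pi_{P(0)}+e_0(P(0))+\sum_{t=1}^{T}\left(\log A_{P(t-1),P(t)}+e_t(P(t))\right).$$

**Problem 1 (decoding).** *Given an HMM and the observations, output a path of maximum score.*

As usual for sublinear space, the model and the emission scores are read-only and the output is write-only. Each is accessed in constant time. A word holds one index or one score, and we count only working memory.

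### 2.2 The Viterbi algorithm and its space-efficient variants

The Viterbi algorithm takes $O(MT)$ time. We call running time divided by $MT$ the *overhead*.

Checkpointing [16], on-line decoding [15], SIEVE [5] and FLASH Viterbi [6] reduce the memory spent on past columns, but keep a full current column. Beam search keeps less and gives up exactness. For the chain-like graphs of forced alignment, Hirschberg's method [9] gives linear memory [14].

### 2.3 Paths in sublinear space

Barnes, Buss, Ruzzo and Schieber [1] decide reachability in a directed graph with $n$ vertices in deterministic polynomial time and $n/2^{\Omega(\sqrt{\log n})}$ bits. Recent work gives catalytic versions [4] and sublinear space for weighted distances [3]. The graph underlying Problem 1 has $K(T+1)$ vertices, so the bound of [1] exceeds $K$ when $T\ge K^{\Omega(1)}$.

The closest algorithm to ours is that of Kiyomi, Horiyama and Otachi [12]. It finds the longest path length in an $n\times n$ alignment grid in $O(n^3)$ time and $O(n\log^{1.5}n/2^{\sqrt{\log n}})$ bits. Its base case relies on grid edges being short, whereas one HMM transition may skip almost all states.

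We take from [1, 12] the idea of running Savitch's recursion [13] on vectors indexed by groups of vertices. We take from [5] the idea of measuring progress both in states and in time. To our knowledge, no exact polynomial-time decoder with $o(K)$ memory was known for general left-to-right graphs with $T\ge K^{\Omega(1)}$.

### 2.4 Lower bounds

Max-plus programs are the standard model of pure dynamic programming [10, 11], and our Lemma 3 is the exchange argument of Jerrum and Snir [10]. Cutting a computation into windows is also classical [2]. Earlier tradeoffs concern reachability on jumping automata [8] and the width of monotone branching programs [7]. We bound the overhead relative to $MT$ in a range where it can be subpolynomial. This requires a hard distribution on the *times* at which the path moves.

## 3 THE RIDDLE ALGORITHM

As a first attempt, divide the states into $k$ groups, bisect time, and try every group at the midpoint. This stores vectors of only $K/k$ scores, but its overhead is $k^{O(\log T)}$. RIDDLE avoids this cost by tracking how far the path advances in the graph.

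### 3.1 Bands and tiles

Let $\sigma$ be the size of the largest strongly connected component of $G$. Left-to-right models have $\sigma=1$.

**Definition 1 (Ordered HMM).** *An HMM is* ordered *if every component is an interval of states, every edge between different components leads to a higher state, and the first state $f(s)$ of the component of $s$ is stored with the model.*

Fix an integer $\kappa$ with $\max\{2,\log T\}\le\kappa\le K^{1/4}$. Put $k=\kappa^2$ and $h=\lceil K/k\rceil$, so that $h\ge k\ge\log T$.

**Definition 2 (Bands and Tiles).** *The* band *of state $s$ is $\beta(s)=\lceil f(s)/h\rceil\in\{1,\dots,k\}$. Cutting the bands after every multiple of $h$ gives the* tiles.

The function $\beta$ never decreases along an edge. A band has fewer than $h+\sigma$ states. There are fewer than $2k$ tiles, each with at most $h$ states, and we store their endpoints. We write $\beta(X)$ for the band containing tile $X$.

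Let $F_{p,q}(s,s')$ be the best score of a path from $s$ at time $p$ to $s'$ at time $q$, counting the transitions and emissions at times $p+1,\dots,q$. Given tiles $X,Y$, times $p<q$ and a vector $v$ on $X$, our subproblem is to compute

$$u[s']=\max_{s\in X}\left(v[s]+F_{p,q}(s,s')\right),\qquad s'\in Y.\tag{1}$$

Its *length* is $\ell=q-p$ and its *span* is $d=\beta(Y)-\beta(X)$.

Two cases can be solved directly in $O(M\ell)$ time and $O(h+\sigma)$ words. If $d=0$, the path stays in one band, and we run the Viterbi recursion on that band. If $\ell=1$, we scan the edges from $X$ to $Y$.

### 3.2 The recursion

The recursion has two integer parameters, $m\ge4$ and $\lambda\ge1$, chosen in Section 3.4. The *bisection tree* of $[p,q]$ has root $[p,q]$ at depth 0. A node $[p',q']$ has children $[p',c]$ and $[c,q']$, where $c=\lfloor(p'+q')/2\rfloor$. The *marks* of a node are its endpoints and those of its ancestors.

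**Algorithm 1** Push$(X,p,Y,q,v)$

```
1:  d ← β(Y) − β(X);  ℓ ← q − p;  u ← (−∞,…,−∞)
2:  if d < 0 then return u
3:  if d = 0 or ℓ = 1 then return the direct solution
4:  λ' ← min{λ, ⌊log ℓ⌋}
5:  for each node [p',q'] of depth j < λ', with midpoint c, and
        all tiles X',Z,Y' with β(X) ≤ β(X') ≤ β(Z) ≤ β(Y') ≤ β(Y) do
6:      if j = λ'−1 or min{β(Z)−β(X'), β(Y')−β(Z)} > d/m then
7:          w ← Flank(X, p, X', p', v)
8:          w ← Push(X', p', Z, c, w)
9:          w ← Push(Z, c, Y', q', w)
10:         u ← max{u, Flank(Y', q', Y, q, w)}
11: return u
```

The routine Flank$(X,p,X',p',v)$ uses the caller's span $d$ and the marks of the caller's current node. If $p=p'$, it returns $v$ when $X=X'$ and the all-$(-\infty)$ vector otherwise. If $p<p'$, it enumerates all sequences of marks and tiles

$$p=t_0<\dots<t_r=p',\qquad X=X_0,\dots,X_r=X',$$

such that $r\le m$ and $0\le\beta(X_i)-\beta(X_{i-1})\le2d/m$ for every $i$. For each sequence, it passes $v$ through the $r$ calls Push$(X_{i-1},t_{i-1},X_i,t_i,\cdot)$ in turn. It returns the entrywise maximum of the results.

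### 3.3 Proof of correctness

**Lemma 1.** *Push returns the vector (1).*

*Proof.* Nodes of depth less than $\lambda'$ have length at least 2. Hence every recursive call has positive length, and is shorter than its caller. We use induction on length. The cases in Lines 2 and 3 are immediate.

Every finite candidate for $u[s']$ has the form $v[s]$ plus the score of an actual path from $s$ to $s'$. It therefore suffices to show that every path is accounted for.

Fix a path of finite score from $X$ at time $p$ to $Y$ at time $q$. The *rise* of a time interval is the increase of $\beta$ along the path over that interval. Rises are nonnegative and additive, and $[p,q]$ has rise $d$.

Walk down the bisection tree from the root. While the depth is less than $\lambda'-1$ and some child has rise at most $d/m$, discard that child and move to the other one. Let $[p',q']$ be the final node. Let $X',Z,Y'$ be the tiles that the path occupies at times $p',c,q'$. This choice passes the test in Line 6.

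The discarded nodes partition $[p,p']$ and $[q',q]$. Their endpoints are marks, and each has rise at most $d/m$. Scan the discarded nodes on one side in order, and close a group as soon as its total rise exceeds $d/m$. Each closed group has rise in $(d/m,2d/m]$, so there are at most $m-1$ of them. Any leftover group has rise at most $d/m$.

Thus Flank enumerates the endpoints of these groups, together with the tiles that the path occupies there. By induction, the corresponding chain of calls returns at least the value of the path. □

### 3.4 Time and space

Put $x=\log T$, $y=\log k$ and $R=x/y^2$, and choose

$$m=\max\{4,\lceil R^{1/4}\rceil\},\qquad\lambda=\left\lceil\sqrt{x\log m}\right\rceil.$$

Then $\log m=\Theta(\log(2+R))$. Since $y\ge\log x$, both $\log m$ and $\log\lambda$ are $O(y)$.

**Lemma 2.** *A call of length $\ell\le T$ takes $M\ell\cdot2^{O(\Phi)}$ time and $O(\sigma+K/\kappa^{3/2})$ words.*

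*Proof.* No call has a larger span or length than its caller. We distinguish three kinds of calls, and bound how often each occurs in a chain of nested calls.

* A *flank call* is made from Flank. It multiplies the span by at most $2/m$. A chain contains at most $n_f=\lceil y/\log(m/2)\rceil$ of them.
* A *split call* is made in Line 8 or 9 with $j<\lambda'-1$. It multiplies the span by at most $1-1/m$. A chain contains at most $n_s=\lceil m\ln k\rceil$ of them.
* A *zoom call* is made in Line 8 or 9 with $j=\lambda'-1$. Its length is at most $\lceil\ell/2^\lambda\rceil$ if $\ell\ge2^\lambda$. Otherwise its length is at most 2, and is 1 if $\ell=2$. A chain contains at most $n_z=\lceil x/\lambda\rceil+2$ of them.

Consider a call of length $\ell$. The nodes at each depth partition its interval. Hence its split and zoom calls have total length at most $\Gamma_1\ell$, where $\Gamma_1=\lambda(2k)^3$.

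It visits fewer than $2^\lambda$ nodes, and each Flank enumerates at most $(2k\lambda)^m$ sequences. Hence its flank calls have total length at most $\Gamma_2\ell$, where $\Gamma_2=2^\lambda(2k)^3(2k\lambda)^m$. Its own work, excluding recursive calls, is $O(M\ell\,\Gamma_2^2)$.

Now group all descendants of the call by the sequence of kinds leading to them. There are at most $3^{n_f+n_s+n_z+1}$ such sequences. Each accounts for total length at most $\ell\,\Gamma_2^{n_f}\Gamma_1^{n_s+n_z}$. So the logarithm of the running time divided by $M\ell$ is

$$O\left(\frac{y}{\log m}(\lambda+my)+y\left(my+\frac x\lambda\right)\right)=O\left(y\sqrt{\frac{x}{\log m}}+my^2\right).$$

Since $m=O\big(1+\sqrt{R/\log(2+R)}\big)$ and $y=2\log\kappa$, this is $O(\Phi)$.

For the space bound, note that $yR^{1/4}=\sqrt{y\sqrt x}\le y+\sqrt x$. The recursion depth is therefore

$$n_f+n_s+n_z=O(y+\sqrt x)=O(\sqrt\kappa).$$

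Each level holds $O(1)$ vectors and $O(m+\lambda)$ indices, which is $O(h)$ words. One direct solution at a time uses a further $O(h+\sigma)$ words. The total is $O(\sigma+h\sqrt\kappa)$. □

### 3.5 Retrieving the path

**Theorem 1.** *Consider an ordered HMM whose components have at most $\sigma$ states, and an integer $\kappa$ with $\max\{2,\log T\}\le\kappa\le K^{1/4}$. RIDDLE solves Problem 1 in $MT\cdot2^{O(\Phi)}$ time and $O(\sigma+K/\kappa)$ words.*

*Proof.* For each pair of tiles $X,Y$, call Push$(X,0,Y,T,v)$ with $v[s]=\log\pi_s+e_0(s)$. The largest returned entry is the optimal score.

To obtain states, attach a *tag* to each vector entry. Adding a score preserves the tag, and a maximum keeps the tag of a winning entry. Tagging each initial entry with its own state yields both endpoints of an optimal path.

We then proceed as in SIEVE-Middlepath [5]. Suppose that we know the states $s,s'$ at times $p,q$, with $q-p\ge2$, and let $c$ be the midpoint. For each tile $Z$:

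1. Push the vector that is $0$ at $s$ and $-\infty$ elsewhere from time $p$ to tile $Z$ at time $c$.
2. Tag each resulting entry with its own state.
3. Push this vector to the tile of $s'$ at time $q$.

The best entry for $s'$ carries a state $z$ that maximizes $F_{p,c}(s,z)+F_{c,q}(z,s')$. We recurse on the left half, print $z$, and recurse on the right half. Optimal halves concatenate to an optimal path, however ties are broken.

All these calls have total length $O((k^2+k\log T)T)=T\cdot2^{O(\Phi)}$. The extra stack takes $O(\log T)=O(h)$ words. Lemma 2 completes the proof. □

**Corollary 1.** *If $T\le K^{O(1)}$, an ordered left-to-right HMM can be decoded in polynomial time and $O(K/2^{\sqrt{\log K}})$ words. If scores fit in $O(\log K)$ bits, then $K/2^{\Omega(\sqrt{\log K})}$ bits suffice in polynomial time, even when the HMM is not ordered.*

*Proof.* Take $\kappa=2^{\lceil\sqrt{\log K}\rceil}$, which is admissible for large $K$ and gives $\Phi=O(\log K)$.

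For an unordered model, sort the states by their number of predecessors other than themselves, breaking ties by index. This is a topological order. We do not store it. The rank of a state, and the state of a given rank, can be recomputed with polynomially many reachability queries and $O(\log K)$ extra bits. We answer those queries with the algorithm of [1], stated in Section 2.3. □

## 4 THE LOWER BOUND

### 4.1 Setting

**Definition 3 (Max-Plus Program).** *A* max-plus program *is a sequence of $N$ instructions on $S$ registers. Each instruction writes the maximum or the sum of two operands to a register. An operand is a previously written register, an emission score $e_t(s)$, or a constant in $\mathbb R\cup\{-\infty\}$. The last instruction must produce the optimal path score for every real emission table with entries at most $-\log(T+1)$.*

The program may depend arbitrarily on $\pi$, $A$ and $T$. Every table in the definition comes from a genuine emission matrix: take $T+1$ distinct observations, and one more symbol to absorb the remaining probability.

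The control flow of Push does not depend on emission scores. Hence RIDDLE's score computation is a max-plus program, with $O(K/\kappa^{3/2})$ registers when $\sigma=1$.

**The hard model.** Let $\nu\ge2$ and $W=2^\nu$. The states are pairs $(i,z)$, with a *stage* $i\in\{0,\dots,L\}$ and a *label* $z\in\{0,1\}^\nu$. Every state has a self-loop. For $i<L$ and each bit $b$, there is an edge

$$(i,z_1z_2\dots z_\nu)\to(i+1,z_2\dots z_\nu b).$$

Initial probabilities are uniform on stage 0, and transitions are uniform over outgoing edges. We may add isolated states with self-loops and initial probability zero.

From now on, a *path* is a walk over times $0,\dots,T$ that starts in stage 0. Its labels are windows of a single bit string: the label at stage $i$ is $b_{i+1}\dots b_{i+\nu}$. Every state has at most three in-neighbours, whose stages differ by at most one.

### 4.2 What a register reveals

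Fix a program for this model. A *derivation* of an instruction is a tree obtained by expanding both operands of each sum and one operand of each maximum, down to emission scores and finite constants. Its *monomial* is the multiset of emission scores at its leaves. The value of an instruction is the maximum, over its derivations, of the sum of the leaves.

We identify a path $P$ with the monomial $\{e_t(P(t)):0\le t\le T\}$.

**Lemma 3.** *Every path is the monomial of a derivation of the output. Suppose that an instruction $g$ occurs in such derivations of $P$ and $P'$, and that the subtrees at these occurrences contain the scores of time sets $I$ and $I'$. Then $I=I'$, and the sequence that follows $P'$ on $I$ and $P$ elsewhere is a path.*

*Proof.* Multiply a strictly negative table $e$ by a factor tending to infinity. The constants become negligible, so

$$\max_{\omega}\ \omega\cdot e=\max_P\ P\cdot e,$$

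where $\omega$ ranges over the output's monomials. By continuity, this identity holds for all $e\le0$.

Given $\omega$, set $e=0$ on its support and $e=-1$ elsewhere. The identity shows that $\omega$ contains a path.

Given $P$, set $e=-1$ on $P$ and $e=-(T+2)$ elsewhere. A maximizing $\omega$ is then supported in $P$ and has degree $T+1$. It contains a path, so it equals $P$.

Finally, exchange the two subtrees at $g$. We obtain two derivations of the output with total degree $2(T+1)$. Each contains a path, so each is exactly a path. A path has one score for every time, which forces $I=I'$. □

Fix one derivation for each path $P$. We say that $P$ *uses* the instructions in this derivation. The instruction with leaf $e_t(P(t))$ *reads* time $t$ for $P$. By Lemma 3, each used instruction $g$ has a time set $I(g)$ that does not depend on the path.

**Definition 4 (Borders and Held Instructions).** *A time $t<T$ is a* border *of $g$ if exactly one of $t,t+1$ lies in $I(g)$. An interval $J=(\alpha,\alpha']$ of instruction indices* holds *$g$ if the result of $g$ is in a register just after instruction $\alpha$ or just after instruction $\alpha'$.*

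An interval holds at most $2S$ instructions. We treat indices beyond $N$ as idle instructions.

**Lemma 4.** *(a) If $P$ and $P_0$ use $g$, and $t$ is a border of $g$, then $P(t)$ is an in-neighbour of $P_0(t+1)$.*

*(b) Suppose that, for $P$, one of the times $t<t'$ is read inside $J$ and the other outside. Then $P$ uses an instruction that is held by $J$ and has a border in $[t,t')$.*

*Proof.* (a) One of the two hybrid paths given by Lemma 3 follows $P$ at time $t$ and $P_0$ at time $t+1$.

(b) Some end $\alpha$ of $J$ separates the two reading instructions, so that one has index at most $\alpha$ and the other a larger index. Follow the derivation from the earlier one towards the root, and let $g$ be the last instruction with index at most $\alpha$. Its parent comes after $\alpha$, so $J$ holds $g$. The set $I(g)$ contains the time read earlier and not the time read later. It therefore has a border between them. □

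### 4.3 Combs

Our hard paths move in bursts that accumulate at ever finer time scales. Informally, a program must either recompute coarse bursts for many positions of a fine burst, or keep one partial result per scale in its registers. In the latter case it handles only a small fraction of the labels at once.

Fix positive integers $r,D,\Lambda$, put $n=9r$, and assume that

$$\Lambda\ge2n,\qquad W\ge24S,\qquad\left(\frac{W}{6S}\right)^r\ge8\Lambda^6.\tag{2}$$

For $0\le d\le D$, let

$$L_d=\nu n^d,\qquad T_d=\nu\Lambda^{nd},\qquad C_d=\frac W4\,\Lambda^{(n+1)d}.$$

The model has $L=L_D$. A *$d$-block* is a time interval $(pT_d,(p+1)T_d]$, for an integer $p\ge0$.

**Definition 5 (Comb).** *A* level-$d$ comb *is a random set of $L_d$ times in a $d$-block. At level 0, it is the whole block. At level $d\ge1$, let $U_0$ be the block, and for $j=1,\dots,n$ make the following independent choices.*

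1. *Divide $U_{j-1}$ into $\Lambda$ equal intervals.*
2. *Choose a uniformly random $(d-1)$-block in the first interval, and place a level-$(d-1)$ comb in it. This is* tooth $j$.
3. *Let $U_j$ be a uniformly random one of the other $\Lambda-1$ intervals.*

The teeth appear in order. Tooth $j$ has $\Lambda^{n-j}$ possible blocks once $U_{j-1}$ is known, and all later teeth lie in $U_j$.

Fix a starting stage $a$ with $a+L_d\le L$. A *level-$d$ instance* consists of a $d$-block, an outcome of the comb in that block, and bits $b_{a+1},\dots,b_{a+L_d+\nu}$. It prescribes a state at every time of the block: start from stage $a$, advance at the times of the comb, and take self-loops otherwise.

We equip instances with the measure $\mu$ that gives weight 1 to *each* block, draws the comb as in Definition 5, and draws the bits uniformly and independently.

A path *extends* an instance if it is at stage $a$ just before the block and has the prescribed states within the block. An interval $J$ of instructions *serves* the instance if, for some path extending it, every time of the block is read in $J$.

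**Lemma 5.** *Under (2), for every level $d$, starting stage $a$ and interval $J$, the instances served by $J$ have measure at most $\frac12\lceil|J|/C_d\rceil$.*

*Proof.* We use induction on $d$.

For $d=0$, the interval $J$ has at most $2|J|$ emission operands. To serve an instance, it must read the score of that instance's first time and state. Each score is the first one for a set of instances of measure at most $1/W$. The total is at most $2|J|/W=|J|/(2C_0)$.

Let $d\ge1$ and $u=\lceil|J|/C_d\rceil$. Enlarge $J$ to length exactly $uC_d$. Write $a_j=a+(j-1)L_{d-1}$, so that tooth $j$ leads from stage $a_j$ to stage $a_{j+1}$. Each tooth, with its bits, is a level-$(d-1)$ instance.

*Three observations.* First, since $\Lambda\ge2n$, for any fixed time $t$ and any $j\le n$,

$$\mu(t\in U_j)\le(\Lambda-1)^{-j}\le2\Lambda^{-j}.\tag{3}$$

Second, let $0\le j<n$ and let $P$ extend an instance. Teeth $j+1,\dots,n$ lie in the interval $U_j$, and stages never decrease. Therefore

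$$a_{j+1}<\text{stage of }P(t)<a_{n+1}\quad\Longrightarrow\quad t\in U_j.\tag{4}$$

Third, let $[\gamma,\gamma']\subseteq[a_2,a_n]$. Say that $g$ *catches* an instance in $[\gamma,\gamma']$ if some path extending the instance uses $g$ and has its stage in $[\gamma,\gamma']$ at a border of $g$.

If $g$ catches any instance in this range, fix one such path $P_0$ and border $t_g$. Let $Z_g$ be the set of in-neighbours of $P_0(t_g+1)$. It has at most three states, with stages in $[\gamma-1,\gamma'+1]$. By Lemma 4(a), every path using $g$ is in $Z_g$ at time $t_g$. Since $L_{d-1}\ge2$, implication (4) applies with $j=0$. Hence

$$\text{every caught instance has }t_g\text{ in its block and prescribes a state of }Z_g\text{ there.}\tag{5}$$

The pair $(t_g,Z_g)$ depends only on $g$ and the range.

*Windows.* Consider the $r$ indices $i\in\{2,11,20,\dots,n-7\}$. For each, partition $J$ into $u\Lambda^{i+4}$ consecutive *$i$-windows* of length $C_{d-1}\Lambda^{n-i-3}$. Windows with larger $i$ are nested in those with smaller $i$.

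Take an instance served by $J$, with a witnessing path $P$. Consider the instruction that reads, for $P$, the first time in the block of tooth $n-1$. Let $J_i$ be the $i$-window containing it. For each $i$, at least one of the following holds.

1. The window $J_i$ serves both tooth $i$ and tooth $n-1$.
2. An instruction held by $J_i$ catches the instance in $[a_{i+7},a_n]$.
3. An instruction held by $J_i$ catches the instance in $[a_i,a_{i+7}]$.

Indeed, if Case 1 fails, some time in the block of one of these two teeth is read outside $J_i$. Lemma 4(b) then gives a held instruction with a border at which $P$ has its stage in $[a_i,a_n]$.

*Case 1 holds for a given $i$.* Fix an $i$-window, and fix blocks for teeth $i$ and $n-1$. The block of tooth $n-1$ determines $U_0,\dots,U_{n-2}$. So this pair of blocks has measure at most

$$(\Lambda-1)^{-(n-2)}\cdot\Lambda^{-1}\cdot\Lambda^{-(n-i)}\le2\Lambda^{i+1-2n}.$$

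Given their blocks, the two teeth are independent, because their combs are independent and their bit ranges are disjoint. Sum over both blocks and apply the induction hypothesis to each tooth. The measure for this window is at most

$$2\Lambda^{i+1-2n}\left(\tfrac12\Lambda^{n-i-3}\right)^2=\tfrac12\Lambda^{-i-5}.$$

Over all $i$-windows, the total is at most $u/(2\Lambda)$.

*Case 2 holds for a given $i$.* Fix a held instruction $g$. By (5), the stage at time $t_g$ lies strictly between $a_{i+6}$ and $a_{n+1}$. By (4), $t_g\in U_{i+5}$.

Given the block and the comb, the label at time $t_g$ is uniform. By (3), the caught instances therefore have measure at most $2\Lambda^{-i-5}\cdot3/W$. Summing over windows and held instructions gives at most

$$u\Lambda^{i+4}\cdot2S\cdot\frac{6\Lambda^{-i-5}}W\le\frac u{2\Lambda}.$$

*Case 3 holds for every $i$.* There are $u\Lambda^{n-3}$ choices for $J_{n-7}$, and this window determines all the other $J_i$. There are then at most $(2S)^r$ choices for the catching instructions $g_i$. Fix these choices.

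By (5), the stage at time $t_{g_i}$ must lie in $[a_i-1,a_{i+7}+1]$. For $i=n-7$, implication (4) gives $t_{g_i}\in U_{n-9}$. By (3), this event has measure at most $2\Lambda^{9-n}$.

Condition on a block and a comb that meet all these stage constraints. The stages for successive indices $i$ differ by at least $2L_{d-1}-2\ge\nu$. The $r$ labels thus use disjoint bits, and all satisfy (5) with probability at most $(3/W)^r$. By (2), the total measure is at most

$$u\Lambda^{n-3}\cdot(2S)^r\cdot2\Lambda^{9-n}\cdot(3/W)^r=2u\Lambda^6(6S/W)^r\le u/4.$$

Every served instance satisfies Case 1 or Case 2 for some $i$, or Case 3 for all $i$. The served instances therefore have measure at most $ru/\Lambda+u/4\le u/2$. □

### 4.4 Results

**Theorem 2.** *Let $T$ be sufficiently large, and let*

$$(\log KT)^{100}\le\kappa\le\min\{K^{1/4},2^{\sqrt{\log T}}\}.$$

*There is a left-to-right HMM with $K$ states and at most $3K$ edges for which every max-plus program with at most $K/\kappa$ registers has $KT\cdot2^{\Omega(\Phi)}$ instructions.*

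*Proof.* Put $x=\log T$, $y=\log\kappa$, $R=x/y^2\ge1$ and $\varphi=\log(2+R)$. Choose

$$r=\left\lceil\sqrt{R\varphi}\right\rceil,\qquad D=\left\lfloor\frac y{12\varphi}\right\rfloor,\qquad\Lambda=2^{\lfloor ry/20\rfloor}.$$

Let $W=2^\nu$ be the largest power of two that is at most $K/(2\kappa^{1/4}\log K)$. We check the requirements in turn, using $y\ge100\log x$ and $\log K\le\kappa^{1/100}$.

*The model fits.* We have $n=9r\le9(2+R)$, so $\log n\le3\varphi$ and $n^D\le\kappa^{1/4}$. Thus $(L_D+1)W\le K$, and we pad the model to $K$ states. Also $y\ge12\varphi$, so $D\ge1$ and $D\ge y/(24\varphi)$.

*Conditions (2) hold.* We have $W\ge K/\kappa^{1/3}$ and $S\le K/\kappa$. Hence $W/(6S)\ge\kappa^{1/2}\ge4$, and

$$(W/6S)^r\ge2^{ry/2}\ge8\Lambda^6.$$

Since $y\ge100$ and $r\ge2$, we also have $\Lambda\ge18r=2n$.

*The comb fits.* Since $r^2\le4R\varphi$,

$$nD\log\Lambda\le\frac{9r^2y^2}{240\varphi}\le0.15\,x.$$

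Moreover, $\nu\le\kappa^{1/100}\le\sqrt T$. Hence $T_D\le T$.

Now take level $D$ and starting stage 0. Every instance in the first $\lfloor T/T_D\rfloor$ blocks extends to a path, by taking self-loops before and after its block. The whole program serves all these instances. Lemma 5 gives

$$\lfloor T/T_D\rfloor\le\tfrac12\lceil N/C_D\rceil.$$

It follows that

$$N\ge\frac{T\,C_D}{2T_D}=\frac{TW\Lambda^D}{8\nu}\ge\frac{KT\,\Lambda^D}{\kappa^{1/2}}.$$

Finally,

$$D\log\Lambda\ge\frac y{24\varphi}\cdot\frac{ry}{40}\ge\frac{y}{960}\sqrt{\frac x\varphi}=\Omega(\Phi),$$

where the last step uses $R\ge1$. Since $\Phi\ge y^2$ and $y$ grows with $T$, the factor $\kappa^{1/2}=2^{y/2}$ is absorbed. □

For large $\kappa$, RIDDLE's $O(K/\kappa^{3/2})$ registers are fewer than $K/\kappa$. So, throughout the range of Theorem 2, the optimal worst-case overhead of max-plus programs on left-to-right HMMs is $2^{\Theta(\Phi)}$.

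**Corollary 2.** *Let $\log K=\Theta(\log T)$, and consider max-plus programs with $K/\kappa$ registers for left-to-right HMMs.*

*(a) If $\kappa=(\log T)^c$ for a constant $c>100$, the optimal worst-case overhead is $2^{\Theta(\sqrt{\log T\log\log T})}$.*

*(b) Overhead $T^{o(1)}$ is achievable on all such HMMs if and only if $\log\kappa=o(\sqrt{\log T})$.*

*Proof.* Part (a) follows by substitution into $\Phi$.

For (b), suppose first that $\log\kappa=o(\sqrt{\log T})$. Run RIDDLE with parameter $\lceil\max\{\kappa,\log T\}\rceil$, for which $\Phi=o(\log T)$.

Otherwise, $\log\kappa\ge\varepsilon\sqrt{\log T}$ infinitely often, for some fixed $\varepsilon\in(0,1]$. Apply Theorem 2 with parameter $2^{\varepsilon\sqrt{\log T}}$, for which $\Phi\ge\varepsilon^2\log T$. □

## 5 CONCLUSIONS

A left-to-right HMM can be decoded exactly without storing a column of the Viterbi table. RIDDLE does so by dividing both the state order and the time axis. Nested combs show that its overhead is optimal for max-plus programs, up to a constant in the exponent, in the range of Theorem 2.

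Several questions remain. Our lower bound uses self-loops, so strictly acyclic models might admit a smaller overhead. We have not determined the price of saving only a constant factor of memory. Finally, we do not know whether algorithms that branch on scores can beat the max-plus tradeoff.

## REFERENCES

[1] G. Barnes, J. F. Buss, W. L. Ruzzo, and B. Schieber. 1998. A sublinear space, polynomial time algorithm for directed s-t connectivity. *SIAM J. Comput.* 27, 5, 1273–1282.

[2] A. Borodin and S. Cook. 1982. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.* 11, 2, 287–297.

[3] S. Chakraborty, S. Datta, and K. Shandilya. 2026. Catalytic space-efficient algorithms for Distance and Determinant. arXiv:2610.41723.

[4] P. Chmel, A. Dudeja, M. Koucký, I. Mertz, and N. Rajgopal. 2026. Frontier space-time algorithms using only full memory. arXiv:2602.21089.

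[5] M. Ciaperoni, A. Gionis, A. Katsamanis, and P. Karras. 2022. SIEVE: A space-efficient algorithm for Viterbi decoding. In *SIGMOD*.

[6] Z. Deng, X. Liu, J. Jiang, Y. Li, Q. Deng, and X. Yang. 2025. FLASH Viterbi: Fast and adaptive Viterbi decoding for modern data systems. arXiv:2510.19301.

[7] J. Dörfler and A. Rogovskyy. 2026. A width hierarchy of monotone algebraic branching programs. arXiv:2611.06608.

[8] J. Edmonds, C. K. Poon, and D. Achlioptas. 1999. Tight lower bounds for st-connectivity on the NNJAG model. *SIAM J. Comput.* 28, 6, 2257–2284.

[9] D. S. Hirschberg. 1975. A linear space algorithm for computing maximal common subsequences. *Commun. ACM* 18, 6, 341–343.

[10] M. Jerrum and M. Snir. 1982. Some exact complexity results for straight-line computations over semirings. *J. ACM* 29, 3, 874–897.

[11] S. Jukna. 2014. Lower bounds for tropical circuits and dynamic programs. arXiv:1406.3065.

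[12] M. Kiyomi, T. Horiyama, and Y. Otachi. 2020. Longest common subsequence in sublinear space. arXiv:2009.08588.

[13] W. J. Savitch. 1970. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. Syst. Sci.* 4, 2, 177–192.

[14] L. Sorenson, M. Crandall, E. K. Ringger, and S. D. Richardson. 2026. Scaling forced alignment to end-user devices. arXiv:2609.21145.

[15] R. Šrámek, B. Brejová, and T. Vinař. 2007. On-line Viterbi algorithm and its relationship to random walks. arXiv:0704.0062.

[16] C. Tarnas and R. Hughey. 1998. Reduced space hidden Markov model training. *Bioinformatics* 14, 5, 401–406.

[17] A. J. Viterbi. 1967. Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. *IEEE Trans. Inf. Theory* 13, 2, 260–269.
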